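# A short proof of asymptotic normality for the spline approximation of sliced inverse regression

Claude

*Autonomous unpublished manuscript*

**Abstract** Zhu and Yu (2007) estimated the matrix of sliced inverse regression (SIR) by least squares splines and studied its root-$n$ asymptotic normality through U-statistics. We give a short proof based on Pythagoras' theorem and an elementary bound on the diagonal of the hat matrix. For splines of order $m\ge 2$, we assume a $C^m$ inverse regression curve, finite second moments, a response density bounded below on $[0,1]$, and comparable knot spacings of size $h$ with $nh^{4m}\to0$ and $nh^2\to\infty$. These conditions are weaker than the original ones. The limiting covariance printed in the original theorem is incorrect whenever the SIR matrix is nonzero, and we prove the theorem with the correct covariance. The estimator weighted by known, positive and continuous variance functions has the same limit if, in addition, $nh^{2m}$ is bounded.

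**Keywords:** asymptotic normality, dimension reduction, hat matrix, sliced inverse regression, spline

**MSC(2000):** 62H12, 62G20

## 1 Introduction

Let $Y$ be a scalar response and $X=(X_1,\dots,X_p)^{\mathrm T}$ a standardized vector of predictors. Sufficient dimension reduction seeks a few linear combinations of $X$ that carry all of its information about $Y$. Sliced inverse regression (SIR, see [1, 2]) looks for them in the column space of
$$\Lambda=\mathrm{Cov}(E(X|Y)),$$
which lies in the central dimension reduction subspace under the linearity condition. Inference for SIR therefore starts from the limiting distribution of an estimator of $\Lambda$.

Hsing and Carroll [3] and Zhu and Ng [4] obtained such limits for slicing estimators, and Zhu and Fang [5] did so for kernel estimators. Fung, He, Liu and Shi [6] used splines through canonical correlation. Zhu and Yu [7] estimated $E(X|Y)$ by least squares splines, and their main result, Theorem 1 of [7], asserts root-$n$ asymptotic normality of the resulting estimator of $\Lambda$. Their argument uses U-statistics of orders two and three, a Hoeffding projection, estimates for the B-spline Gram matrix from [8], and the spline error asymptotics of [9].

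In this paper we replace that argument by one exact identity and one short lemma. Apart from the central limit theorem, we quote only the Jackson estimate for splines, Markov's inequality for polynomials, and the root-$n$ rate of the empirical distribution function. The proof needs two moments instead of four. It also allows more choices of knots, including the rate $h\asymp n^{-1/(2m+1)}$ that [7] excludes.

One correction is necessary. The covariance formula in [7] is wrong unless $\Lambda=0$, so the theorem cannot be proved exactly as printed. We prove it for the same estimator, under weaker hypotheses, with the covariance corrected. The correct influence function is known from other estimators. It appears in Doksum and Samarov [10] for scalar $X$ and in Da Veiga, Loubes and Solís [11] for the SIR matrix; see also Dette and Han [12].

The closest earlier arguments come from series estimation. Donald and Newey [13] and Cattaneo, Jansson and Newey [14] expand quadratic forms in a projection matrix conditionally on the regressors, and we borrow this idea. Newey and Robins [15] discuss the sizes of the resulting bias terms for spline estimators of an expected conditional covariance. The analysis in [14] assumes bounded conditional moments, which the conditions listed in [7] do not supply. We use a bound on the diagonal of the hat matrix instead. Bounds of this order belong to the standard theory of regression splines [8, 16], and the use of the empirical distribution function to control the design follows [8]. Our derivation needs no spline basis and no Gram matrix.

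Section 2 states the results. Section 3 gives a counterexample to the printed covariance. The assumptions and the proofs are in the Appendix.

## 2 Spline approximation

### 2.1 Asymptotic properties of the SIR matrix

Let $(x_i,y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)$, with $x_i=(x_{1i},\dots,x_{pi})^{\mathrm T}$. As in [7], $Y$ takes values in $[0,1]$ and $E(X)=0$. Write $f(y)=E(X|Y=y)$, so that $\Lambda=E(f(Y)f(Y)^{\mathrm T})$.

Fix $m\ge2$ and take knots $0=t_0<t_1<\dots<t_{k_0+1}=1$. The spline space $S(m,\underline t)$ consists of the functions in $C^{m-2}[0,1]$ that are polynomials of degree less than $m$ between consecutive knots. Its dimension is $k_0+m$.

#### 2.1.1 Unweighted case

Let $\hat f_k$ minimize $\sum_i(x_{ki}-s(y_i))^2$ over $s\in S(m,\underline t)$, and put $\hat f=(\hat f_1,\dots,\hat f_p)^{\mathrm T}$. The fitted values $\hat f(y_i)$ are always unique. The estimator of [7] is
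$$\Lambda_n=\frac1n\sum_{i=1}^n\hat f(y_i)\hat f(y_i)^{\mathrm T}.$$
Define
$$H(X,Y)=f(Y)X^{\mathrm T}+Xf(Y)^{\mathrm T}-f(Y)f(Y)^{\mathrm T}-\Lambda. \tag{2.1}$$
For $\lambda\in\mathbb R^{p(p+1)/2}$, let $\sigma_\lambda^2=\mathrm{Var}(\lambda^{\mathrm T}\mathrm{Vech}\,H(X,Y))$, where Vech lists the entries on and below the diagonal.

**Theorem 1.** *Under conditions* (i)–(v) *of Subsection* 4.1,
$$\sqrt n(\Lambda_n-\Lambda)=\frac1{\sqrt n}\sum_{i=1}^nH(x_i,y_i)+o_p(1). \tag{2.2}$$
*Hence $\sqrt n(\Lambda_n-\Lambda)$ converges in distribution to a symmetric random matrix $\mathcal H$ such that $\lambda^{\mathrm T}\mathrm{Vech}(\mathcal H)\sim\mathcal N(0,\sigma_\lambda^2)$ for every $\lambda$.*

Neither homoscedasticity nor the linearity condition is assumed.

#### 2.1.2 Weighted case

Suppose that $\mathrm{Var}(X_k|Y=y)=\sigma_k^2w_k(y)$, where each $w_k$ is a known, positive and continuous function on $[0,1]$. Let $\Lambda_{wn}$ be defined like $\Lambda_n$, with $\hat f_k$ now minimizing $\sum_i(x_{ki}-s(y_i))^2/w_k(y_i)$. The next result corresponds to Theorem 2 of [7], and it covers the whole range of knots considered there.

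**Theorem 2.** *In this model, assume conditions* (i)–(v) *of Subsection* 4.1 *and $nh^{2m}=O(1)$. Then the conclusions of Theorem* 1 *hold for $\Lambda_{wn}$.*

### 2.2 The limiting covariance

In place of (2.1), the formula printed in [7] is
$$H^*(X,Y)=f(Y)X^{\mathrm T}+Xf(Y)^{\mathrm T}+f(Y)f(Y)^{\mathrm T}-3\Lambda .$$
To compare the two, put $e=X-f(Y)$, $A=f(Y)f(Y)^{\mathrm T}-\Lambda$ and $B=f(Y)e^{\mathrm T}+ef(Y)^{\mathrm T}$. Then $H=A+B$ and $H^*=3A+B$. Since $E(B|Y)=0$, the matrices $A$ and $B$ are uncorrelated, and the printed variance equals
$$\sigma_\lambda^2+8\,\mathrm{Var}(\lambda^{\mathrm T}\mathrm{Vech}\,A).$$
The excess vanishes for all $\lambda$ only if every $f_k(Y)^2$ is almost surely constant. Under (i) and (v), this forces $f$ to be constant, hence zero. The printed covariance is therefore correct only when $\Lambda=0$.

## 3 An illustrative example

The discrepancy can be checked without Theorem 1. Let $p=1$, let $Y$ be uniform on $[0,1]$, and set $X=\sqrt{12}\,(Y-1/2)$. Take equally spaced knots in the range allowed by [7]. All the hypotheses of [7] hold.

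Since $f$ is linear, the spline fit is exact and $\Lambda_n=n^{-1}\sum_i x_i^2$. The limiting variance is thus $\mathrm{Var}(X^2)=4/5$. This agrees with $H=X^2-1$, whereas $H^*=3(X^2-1)$ has variance $36/5$.

The example also locates the error. Let $N$ be the vector of B-splines, and write $f=\theta^{\mathrm T}N$, $G_n=n^{-1}\sum_iN(y_i)N(y_i)^{\mathrm T}$, $G=EG_n$ and $\Delta=G_n-G$. Display (5.2) of [7] replaces $G_n^{-1}$ by $G^{-1}$ in
$$n^{-1}\sum_i\hat f(y_i)f(y_i)=\theta^{\mathrm T}G_nG_n^{-1}G_n\theta$$
and treats the change as $o_p(n^{-1/2})$. The change actually equals
$$\theta^{\mathrm T}\Delta\theta+\theta^{\mathrm T}\Delta G^{-1}\Delta\theta\ \ge\ \theta^{\mathrm T}\Delta\theta=\Lambda_n-\Lambda,$$
so it is not $o_p(n^{-1/2})$.

## 4 Appendix

### 4.1 Some assumptions

(i) Each component of $f$ belongs to $C^m[0,1]$.

(ii) $E\|X\|^2<\infty$.

(iii) There are a constant $M$ and numbers $h=h_n\le1$ such that $h/M\le t_i-t_{i-1}\le h$ for $1\le i\le k_0+1$.

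(iv) $nh^{4m}\to0$ and $nh^2\to\infty$.

(v) $Y$ has a density bounded below by some $q_0>0$ on $[0,1]$.

**Remark 4.1.** These conditions follow from those of [7]. That paper assumes four moments, a density bounded on both sides, and $h\asymp n^{-c_1}$ with $1/(2m)<c_1<1/2$. Our (iv) allows $1/(4m)<c_1<1/2$. The mesh ratio in [7] is stated for the first $k_0$ spacings, but its further requirement that adjacent spacings differ by $o(1/k_0)$ extends the ratio bound to the last one.

We use three classical facts. Here $\|\cdot\|_\infty$ is the supremum norm on $[0,1]$.

**(A)** (Jackson estimate, [17, Chapter XII].) Suppose all knot spacings are at most $h$. If $\varphi\in C^m[0,1]$, some $s\in S(m,\underline t)$ satisfies $\|\varphi-s\|_\infty\le C_mh^m\|\varphi^{(m)}\|_\infty$. If $\varphi$ is only continuous, the same holds with the bound $C_m\,\omega(\varphi;h)$, where $\omega$ is the modulus of continuity. The constant $C_m$ depends only on $m$.

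**(B)** (Markov's inequality for polynomials, [18, Chapter 4].) A polynomial $\pi$ of degree at most $d$ satisfies $\max_I|\pi'|\le2d^2|I|^{-1}\max_I|\pi|$ on any compact interval $I$ of length $|I|>0$.

**(C)** (See [19].) If $Q$ is the distribution function of $Y$ and $Q_n$ is its empirical version, then $D_n:=\|Q_n-Q\|_\infty=O_p(n^{-1/2})$.

### 4.2 Proofs of theorems

Write $\mathbf y=(y_1,\dots,y_n)$. Let $P$ be the orthogonal projection of $\mathbb R^n$ onto
$$\mathcal S=\{(s(y_1),\dots,s(y_n))^{\mathrm T}:s\in S(m,\underline t)\}.$$
This is the hat matrix, and it depends on the sample only through $\mathbf y$.

**Proof of Theorem 1.** The entries of a symmetric matrix are linear combinations of finitely many values of its quadratic form. It therefore suffices to prove (2.2) for the quadratic form at a fixed $a\in\mathbb R^p$.

Put $\mu=a^{\mathrm T}f$, $u_i=a^{\mathrm T}x_i$ and $\varepsilon_i=u_i-\mu(y_i)$. Least squares is linear in the data, so $n\,a^{\mathrm T}\Lambda_na=\|Pu\|^2$. Also, $a^{\mathrm T}H(x_i,y_i)a=u_i^2-\varepsilon_i^2-a^{\mathrm T}\Lambda a$ by (2.1). We must therefore show that
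$$R:=\|Pu\|^2-\|u\|^2+\|\varepsilon\|^2=o_p(\sqrt n).$$

By (A), choose a spline $s$ with $\|\mu-s\|_\infty\le\eta=O(h^m)$, and set $g_i=\mu(y_i)-s(y_i)$. The vectors $u$ and $\varepsilon+g$ differ by an element of $\mathcal S$, so they have the same residual under $P$. Pythagoras' theorem gives
$$\|u\|^2-\|Pu\|^2=\|\varepsilon+g\|^2-\|P(\varepsilon+g)\|^2 .$$
Hence
$$R=\|P(\varepsilon+g)\|^2-\|g\|^2-2g^{\mathrm T}\varepsilon .$$
Since $0\le\|P(\varepsilon+g)\|^2\le2\|P\varepsilon\|^2+2\|g\|^2$, we obtain
$$|R|\le2\|P\varepsilon\|^2+\|g\|^2+2|g^{\mathrm T}\varepsilon|. \tag{4.1}$$

Given $\mathbf y$, the $\varepsilon_i$ are independent and centered, with variances $v_i=E(\varepsilon_i^2|y_i)$. The sum $V=\sum_iv_i$ has mean $nE\varepsilon_1^2$, so $V=O_p(n)$. Moreover,
$$E(\|P\varepsilon\|^2\,|\,\mathbf y)=\sum_iP_{ii}v_i,\qquad E((g^{\mathrm T}\varepsilon)^2\,|\,\mathbf y)=\sum_ig_i^2v_i\le\eta^2V .$$
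Lemma 4.1 below gives $\max_iP_{ii}=O_p(1/(nh))$. Thus (4.1) yields
$$E(|R|\,|\,\mathbf y)\le2V\max_iP_{ii}+n\eta^2+2\eta\sqrt V=O_p\big(h^{-1}+nh^{2m}+\sqrt n\,h^m\big). \tag{4.2}$$
By (iv), this is $o_p(\sqrt n)$. For every $\tau>0$, it follows that
$$\Pr(|R|>\tau\sqrt n)\le E\min\Big\{1,\frac{E(|R|\,|\,\mathbf y)}{\tau\sqrt n}\Big\}\to0,$$
which proves (2.2).

Finally, $H(X,Y)$ has mean zero, and it has finite second moments because $f$ is bounded. The central limit theorem completes the proof. $\square$

**Proof of Theorem 2.** Let $\mathbf x_k,\mathbf f_k,\hat{\mathbf f}_k\in\mathbb R^n$ have entries $x_{ki},f_k(y_i),\hat f_k(y_i)$. Direct expansion gives
$$n(\Lambda_{wn}-\Lambda)_{kl}-\sum_iH_{kl}(x_i,y_i)=(\hat{\mathbf f}_k-\mathbf f_k)^{\mathrm T}(\hat{\mathbf f}_l-\mathbf f_l)-(\mathbf x_k-\hat{\mathbf f}_k)^{\mathrm T}\mathbf f_l-(\mathbf x_l-\hat{\mathbf f}_l)^{\mathrm T}\mathbf f_k .$$
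By the Cauchy–Schwarz inequality, it is enough to show that $\|\hat{\mathbf f}_k-\mathbf f_k\|^2$ and $(\mathbf x_k-\hat{\mathbf f}_k)^{\mathrm T}\mathbf f_l$ are $o_p(\sqrt n)$ for all $k,l$.

Let $W=\mathrm{diag}(w_k(y_i))$, and let $\tilde P$ be the orthogonal projection onto $W^{-1/2}\mathcal S$. Then $W^{-1/2}\hat{\mathbf f}_k=\tilde PW^{-1/2}\mathbf x_k$. Set
$$z=W^{-1/2}(\mathbf x_k-\mathbf f_k),\qquad b=(I-\tilde P)W^{-1/2}\mathbf f_k,\qquad c=(I-\tilde P)W^{-1/2}(W\mathbf f_l).$$
The weight $w_k$ is bounded away from zero and infinity. Applying (A) to $f_k$ gives $\|b\|=O(\sqrt n\,h^m)=O(1)$. Applying it to the continuous function $w_kf_l$ gives $\|c\|=o(\sqrt n)$.

Given $\mathbf y$, the vector $z$ has mean zero and covariance $\sigma_k^2I$. Hence $E(\|\tilde Pz\|^2\,|\,\mathbf y)\le\sigma_k^2(k_0+m)=O(1/h)$ and $E((z^{\mathrm T}c)^2\,|\,\mathbf y)=\sigma_k^2\|c\|^2=o(n)$. Consequently,
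$$\|\hat{\mathbf f}_k-\mathbf f_k\|^2=\|W^{1/2}(\tilde Pz-b)\|^2=O_p(1/h)=o_p(\sqrt n)$$
and
$$(\mathbf x_k-\hat{\mathbf f}_k)^{\mathrm T}\mathbf f_l=(z+b)^{\mathrm T}c=o_p(\sqrt n).\qquad\square$$

### 4.3 A useful lemma

The lemma rests on the fact that a spline stays near its maximum on an interval long enough to contain many observations.

**Lemma 4.1.** *Assume* (iii), (v) *and $nh^2\to\infty$. With probability tending to one,*
$$\max_{1\le i\le n}P_{ii}\le\frac{32Mm^2}{q_0\,nh}.$$

**Proof.** Let $\delta=h/(4Mm^2)$. By (C), $D_n\le q_0\delta/4$ with probability tending to one. On this event, every subinterval of $[0,1]$ of length $\delta$ contains at least $n(q_0\delta-2D_n)\ge nq_0\delta/2$ of the $y_j$.

Let $s\in S(m,\underline t)$. By (B) and (iii), $|s'|\le\|s\|_\infty/(2\delta)$ on each knot interval. Since $s$ is continuous, $|s|\ge\|s\|_\infty/2$ at all points within distance $\delta$ of a maximizer of $|s|$. On the event above, therefore,
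$$\sum_{j=1}^ns(y_j)^2\ge\frac{nq_0\delta}{8}\,\|s\|_\infty^2\qquad\text{for all }s\in S(m,\underline t). \tag{4.3}$$

The $i$th column of $P$ lies in $\mathcal S$, so it lists the values of some spline $s$. For this spline, $s(y_i)=P_{ii}$ and $\sum_js(y_j)^2=(P^{\mathrm T}P)_{ii}=P_{ii}$. Then (4.3) gives $P_{ii}\ge(nq_0\delta/8)P_{ii}^2$, which is the required bound. $\square$

**Remark 4.2.** If $\mathrm{Var}(X|Y)$ is bounded, as in a homoscedastic model, the lemma is unnecessary. In that case $\sum_iP_{ii}v_i=O(\mathrm{tr}\,P)=O(1/h)$.

**Remark 4.3.** The proofs condition on $\mathbf y$, and (4.3) is uniform over the knots satisfying (iii). The knots may therefore depend on $\mathbf y$, provided that (iii) holds with probability tending to one for nonrandom $h$. This includes equally spaced sample quantiles when the density of $Y$ is also bounded above and $1/k_0$ satisfies the conditions on $h$. Indeed, (C) then gives $Q(t_i)-Q(t_{i-1})=(1+o_p(1))/(k_0+1)$ uniformly in $i$.
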